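\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{algorithm}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jacc}{\mathit{jacc}}
\newcommand{\Ksep}{K_{\mathrm{sep}}}

\begin{document}
\title{One Scale Is Not Enough: Thresholds for Shrinking Sets\\ While Preserving Jaccard Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haeupler, Manasse and Talwar reduce weighted Jaccard similarity to the unweighted case by rounding each weighted set at two or more scales. We ask whether a single small unweighted set could do the same job, preserving each similarity to within $\eps$ with probability $1-\delta$.

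The answer changes abruptly with $\eps$. For reductions that keep disjoint sets disjoint, as rounding does, the threshold is exactly $3-2\sqrt2\approx0.1716$. Above it, sets of size $O(\log\frac1\delta)$ suffice. Below it, the optimal size is $(1/\eps)^{(\theta(\eps)+o(1))/\delta}$ as $\delta\to0$, for an explicit exponent $\theta(\eps)\in(0,1)$. Since two scales need only size $O(\log\frac1\delta)$, giving up the second scale has a doubly exponential cost. We also determine the optimal exponent when total weights lie in a known range $[1,\Delta]$. There a new reduction replaces the factor $\Delta$ paid by rounding at a fixed scale with $\Delta^{\theta(\eps)+o(1)}$.

Reductions with no restriction at all show the same two behaviors, and the change occurs between $\eps=0.089$ and $\eps=0.091$. As a consequence, any $N$ sets can be replaced by sets of size $O(\log N)$ with all Jaccard similarities preserved to within $0.091$, while error $0.089$ can require size $N^{\Omega(1)}$.
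\end{abstract}

\section{Introduction}

Jaccard similarity is a standard way to compare documents, images and molecules, and many of the tools built around it accept only unweighted sets. A reduction from weighted sets to small unweighted sets with nearly the same similarities makes all of these tools available for weighted data.

Haeupler, Manasse and Talwar~\cite{HMT} gave such a reduction. It multiplies the weights by a scaling factor and rounds them with shared randomness. The factor must be large enough for rounding to be accurate, and small enough for the output to be short, so it has to depend on the total weight of the input. But two outputs can be compared only if they used the same factor. Their solution is to round every input at several scales, and to compare two inputs at the scales they share. Thus a weighted set is represented by several unweighted sets.

Are several sets necessary? Jaccard similarity does not change when both arguments are rescaled, and it can be estimated from a number of samples that is independent of the weights~\cite{MMT,Ioffe}. One might therefore expect that some cleverer map sends each weighted set to one small set.

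Two partial solutions follow from known work. If all total weights lie in $[1,\Delta]$, rounding at one fixed scale achieves any accuracy, at the cost of a factor $\Delta$ in the size. Alternatively, one can output the set of $k$ independent consistent samples. Its size does not depend on the weights, but it turns similarity $J$ into about $J/(2-J)$, an error as large as $3-2\sqrt2$.

In this paper we show that several sets are necessary, and we determine the cost of insisting on one. Among reductions that keep disjoint sets disjoint, the error $3-2\sqrt2$ is a sharp barrier. For any smaller error $\eps$, the size of the output must grow like the power $\theta(\eps)$ of the total weight. The growth can be interrupted only by failing on some pairs, and a failure probability $\delta$ pays for one interruption each time the weight grows by a factor $(1/\eps)^{1/\delta}$. We give a reduction that matches the resulting exponent. If disjoint sets may receive overlapping outputs, the error achievable with small sets drops from $0.172$ to $0.091$, and no reduction of any kind brings it down to $0.089$.

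These results concern reductions in the sense of~\cite{HMT}, where the similarity of the outputs itself approximates the similarity of the inputs. They are not lower bounds for sketches with a separate decoder; see Section~\ref{sec:discussion}.

\section{Background}

Let $U$ be a countably infinite universe. A \emph{weighted set} is a map $w:U\to\mathbb{R}_{\ge0}$ with finite nonempty support. We identify an unweighted set with its indicator function, and write
\[
\jacc(w_1,w_2)=\frac{|\min(w_1,w_2)|_1}{|\max(w_1,w_2)|_1}.
\]
The similarity is at most the ratio of the smaller total weight to the larger, with equality when $w_1\le w_2$ pointwise. For unweighted sets with $\jacc(X,Y)=J$,
\begin{equation}\label{eq:dice}
|X\cap Y|=\frac{J}{1+J}\,\big(|X|+|Y|\big).
\end{equation}

A \emph{reduction} $R$ uses a random seed, common to all inputs, to map each weighted set $w$ to a finite nonempty set $R(w)$. The output universe, running time and amount of randomness are unrestricted. A reduction on \emph{range} $\Delta$ need only handle inputs with $1\le|w|_1\le\Delta$. Range $\infty$ means all weighted sets. The \emph{size} of $R$ is the supremum of $\E|R(w)|$ over its range. We call $R$
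\begin{itemize}
\item \emph{$(\eps,\delta)$-accurate} if $\Pr\big[\,|\jacc(R(w_1),R(w_2))-\jacc(w_1,w_2)|>\eps\,\big]\le\delta$ for all $w_1,w_2$ in its range, and
\item \emph{separating} if inputs with disjoint supports always have disjoint outputs.
\end{itemize}
Any reduction whose output consists of labeled copies of input elements is separating. This includes both roundings in~\cite{HMT}, and consistent weighted sampling.

Let $K(\eps,\delta,\Delta)$ be the infimum of the sizes of $(\eps,\delta)$-accurate reductions on range $\Delta$. Let $\Ksep\ge K$ be the same infimum over separating reductions. Throughout, $0<\eps,\delta<\frac12$.

The tail bound of~\cite{HMT} shows that rounding is $(\eps,\delta)$-accurate once the scaled total weight is $\Omega(\eps^{-2}\ln\frac1\delta)$. A fixed scale therefore gives $\Ksep=O(\Delta\,\eps^{-2}\ln\frac1\delta)$. Their scheme with two scales and interestingness threshold $\eps$, answering $0$ when no scale is shared, has the same accuracy on all weighted sets. Its two sets have total expected size $O(\eps^{-4}\ln\frac1\delta)$.

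\subsection*{Other Related Work}

Min-wise sampling~\cite{Broder} was extended to real weights in~\cite{MMT,Ioffe}. BagMinHash~\cite{Bag} and DartMinHash~\cite{Dart} compute many weighted samples quickly. Our constructions use the Poisson darts of~\cite{Dart}. The second one uses the registers of HyperLogLog~\cite{HLL} with a general base, whose collision probability was computed by Ertl~\cite{SetSketch}.

Earlier compression results also avoid handling all sizes at once. Christiani and Pagh~\cite{CP} split the sets into size classes before reducing dimension. Pratap, Sohony and Kulkarni~\cite{PSK} preserve Jaccard similarity in a dimension that is polynomial in the largest set size.

The closest lower bounds concern hash functions. If a reduction outputs $k$ indexed hash values, then by~\eqref{eq:dice} their collision rate should approximate the Dice coefficient $2J/(1+J)$. Charikar~\cite{Charikar} showed with the triangle inequality that this coefficient is not a collision probability, and Chierichetti et al.~\cite{CKPT} determined its multiplicative distortion. Bavarian et al.~\cite{Bavarian} proved the related optimality of min-wise sampling for correlated sampling. The constant $3-2\sqrt2$ is the familiar largest gap between the Dice and Jaccard coefficients. None of these results addresses outputs whose size varies with the input and the seed, and we know of no earlier lower bound on that size that grows with $\Delta$. Our use of one inequality repeatedly across scales is in the spirit of the lower bounds for dimension reduction in $\ell_1$~\cite{BC}.

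\section{Reduction design and limits}

Both of our reductions use a Poisson process $\Pi$ of unit intensity on $U\times\mathbb{R}_{>0}\times\mathbb{R}_{>0}$, determined by the seed. A point $(u,s,h)$ is a \emph{dart} of \emph{rank} $h$, and it \emph{hits} $w$ if $s\le w(u)$. The number of darts of rank at most $\lambda$ that hit $w$ is Poisson with mean $\lambda|w|_1$. Our bounds are stated in terms of
\[
T=\min\Big\{\ln\Delta,\ \frac{\ln(1/\eps)}{\delta}\Big\}.
\]
For fixed $\eps$, a large $T$ means that $\Delta$ is large and $\delta$ is small.

\subsection{Separating Reductions}

Using one rank cutoff for all inputs is accurate, but makes the output size proportional to $W=|w|_1$. A cutoff proportional to $1/W$ gives constant size, but the lighter of two inputs then keeps darts that the heavier one discards. We interpolate, with a cutoff proportional to $W^{\theta-1}$ for some $\theta\in[0,1]$. To stop the growth, we cut the axis of $\ln W$ into blocks of length $L$, with the usual random shift $\sigma$ uniform in $[0,L)$, and start afresh in each block.

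\begin{algorithm}[htb!]
\caption{PowerSample($w,\theta,k,L$)}
\begin{algorithmic}[1]
\State Write $\ln|w|_1+\sigma=\ell L+v$ with $\ell\in\mathbb{Z}$ and $v\in[0,L)$
\State $\lambda=k e^{\theta v}/|w|_1$
\State $S=\{(\ell,d): d\in\Pi\text{ hits $w$ and has rank at most }\lambda\}$
\If{$S=\emptyset$}
  \State $S=\{(\ell,u,\bot)\}$ for the first $u$ in the support of $w$
\EndIf
\State Output $S$
\end{algorithmic}
\end{algorithm}

The \emph{one-block version} replaces Step 1 by $\ell=0$ and $v=\ln|w|_1$. It is meant for small ranges, and for $\theta=0$.

Within a block, a nested pair of similarity $x$ gets output similarity close to $x/(1+x^\theta-x)$. Accordingly, define
\[
b(\theta)=\max_{0<x\le1}\Big(x-\frac{x}{1+x^\theta-x}\Big).
\]
This function is continuous and strictly decreasing on $[0,1]$. It has $b(1)=0$ and $b(0)=3-2\sqrt2$, attained at $x=2-\sqrt2$. For $0<\eps\le3-2\sqrt2$, let $\theta(\eps)$ be the solution of $b(\theta)=\eps$. Our main theorem says that no separating reduction has a better exponent than PowerSample. All proofs are in Section~\ref{sec:proofs}.

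\begin{theorem}\label{thm:sep}
Let $\eps_0=3-2\sqrt2$.
\begin{enumerate}
\item (Above the Threshold) If $\eps>\eps_0$, then $\Ksep(\eps,\delta,\infty)\le1+(\eps-\eps_0)^{-2}\ln\frac2\delta$.
\end{enumerate}
If $\eps\le\eps_0$ and $\eta>0$, the following hold whenever $T$ exceeds a constant depending only on $\eps$ and $\eta$.
\begin{enumerate}\setcounter{enumi}{1}
\item (Upper Bound) $\Ksep(\eps,\delta,\Delta)\le e^{(\theta(\eps)+\eta)T}\ln\frac1\delta$.
\item (Lower Bound) $\Ksep(\eps,\delta,\Delta)\ge e^{(\theta(\eps)-\eta)T}$.
\end{enumerate}
\end{theorem}

For fixed $\eps<\eps_0$ and unbounded range, this gives
\[
\Ksep(\eps,\delta,\infty)=(1/\eps)^{(\theta(\eps)+o(1))/\delta}\qquad\text{as }\delta\to0.
\]
For range $\Delta\to\infty$ and $\delta=\Delta^{-\Theta(1)}$, it gives $\Ksep=\Delta^{\theta(\eps)+o(1)}$.

\subsection{Arbitrary Reductions}

The systematic error of PowerSample is always an underestimate. A reduction that is not separating can offset this with accidental collisions. A good way to create them is to record only a coarse logarithm of the smallest rank. Let $\Pi_1,\dots,\Pi_k$ be independent copies of $\Pi$, and let $\sigma_1,\dots,\sigma_k$ be independent and uniform in $[0,1)$.

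\begin{algorithm}[htb!]
\caption{CoarseRanks($w,k,B$)}
\begin{algorithmic}[1]
\For{$i=1$ to $k$}
  \State $H_i=$ the smallest rank of a dart of $\Pi_i$ that hits $w$
\EndFor
\State Output $\{(i,\lfloor\log_B H_i+\sigma_i\rfloor):1\le i\le k\}$
\end{algorithmic}
\end{algorithm}

With base $B=1.96$, this simple rule comes within $0.002$ of the least error possible with small sets. To state the lower bound, put
\[
G(\eps)=\frac{2(1-4\eps)}{(1+\eps)(1+2\eps)},\qquad \eps_1=\frac{\sqrt{129}-11}{4}=0.0894\ldots
\]
Then $G(\eps)>1$ exactly when $\eps<\eps_1$.

\begin{theorem}\label{thm:gen}
Arbitrary reductions satisfy the following.
\begin{enumerate}
\item (Small Sets) CoarseRanks with $B=1.96$ and $k=O(\ln\frac1\delta)$ is $(0.091,\delta)$-accurate on all weighted sets.
\end{enumerate}
If $\eps<\eps_1$ and $G=G(\eps)$, then:
\begin{enumerate}\setcounter{enumi}{1}
\item (Explicit Lower Bound) $K(\eps,\delta,\Delta)\ge\frac14G^m$, where $m=\lfloor\min\{\log_2\Delta,\frac1{6\delta}\}\rfloor$. This holds even if all inputs are unweighted.
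\item (Exponent) For each $\eta>0$, $K(\eps,\delta,\Delta)\ge e^{(\log_2G-\eta)T}$ whenever $T$ exceeds a constant depending only on $\eps$ and $\eta$.
\end{enumerate}
\end{theorem}

Since $\log_2G=1-O(\eps)$ and $\theta(\eps)<1$, the exponent of PowerSample is within a factor $1+O(\eps)$ of optimal among all reductions as $\eps\to0$. The same numbers decide when Jaccard similarity admits an additive analogue of the Johnson--Lindenstrauss lemma, with set size in place of dimension. Here the map may depend on the data.

\begin{corollary}\label{cor:jl}
Any $N\ge2$ weighted sets can be mapped to unweighted sets of size $O(\log N)$ so that no similarity changes by more than $0.091$. For $\eps<\eps_1$ and infinitely many $N$, there are $N$ unweighted sets for which every such map with error at most $\eps$ has an output of size at least $(N/2)^{\log_2G(\eps)}$.
\end{corollary}

\subsection{Discussion}\label{sec:discussion}

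\subsection*{The effect of a decoder}

If $k$ consistent samples have output similarity $J'$, then $2J'/(1+J')$ is the usual estimate of $J$. So an application that can apply this correction, or that only ranks pairs by similarity, is unaffected by our lower bounds. The bounds apply when the outputs must stand in for the inputs, as when they are passed to a kernel method or a clustering objective that uses the Jaccard values themselves.

\subsection*{The role of separation}

The lower bound in Theorem~\ref{thm:sep} does not assume that an output element comes from any particular input element. It does not even need exact separation. The proof shows that part (3) holds as long as disjoint inputs have expected output similarity at most a sufficiently small constant $\xi(\eps,\eta)>0$.

\section{Proofs}\label{sec:proofs}

The lower bounds have two ingredients. The first shows that passing to a random fraction $x$ of the input usually shrinks the output by a constant factor. The second shows that the rare failures cannot undo this shrinkage over fewer than about $T$ units of log-weight.

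We use the following notation. Fix integers $0<a<r$ and let $x=a/r$. A tuple $C$ of elements of $U$ whose length is divisible by $r$ splits into consecutive pieces $P_1,\dots,P_r$ of equal length. Its \emph{arcs} are the tuples
\[
A_i=(P_i,P_{i+1},\dots,P_{i+a-1}),\qquad i=1,\dots,r,
\]
with indices modulo $r$. Each piece lies in exactly $a$ arcs. This arrangement is borrowed from Katona's circle method~\cite{Katona}.

\subsection{Two Useful Lemmas}

If each output element belonged to one input element, it could occur in the outputs of at most $a$ arcs. Our first lemma derives nearly the same conclusion from separation alone.

It uses the following case of Finner's inequality~\cite{Finner}. Suppose $f_1,\dots,f_t$ are $\{0,1\}$-valued functions of finitely many independent random variables, and each variable is an argument of at most $a$ of the functions. Then $\E\prod_if_i\le\prod_i(\E f_i)^{1/a}$.

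\begin{lemma}\label{lem:arcs}
Let $F$ be a fixed map from tuples to finite nonempty sets. Let $C$ have independent entries, uniform on a finite subset of $U$, and let $A,A'$ be independent copies of an arc of $C$. For $z>0$, let $\mathcal{E}$ be the event that $|F(A_i)|\le|F(C)|/z$ for all $i$. Then for every set $I$ of $a+1$ indices,
\[
\E\left[\one_{\mathcal{E}}\,\frac{|\bigcap_{i\in I}F(A_i)|}{|F(C)|}\right]\le\frac8z\,\Big(\E\,\jacc(F(A),F(A'))\Big)^{1/a}.
\]
\end{lemma}

\begin{proof}
For an output element $s$ and an integer $j$, let $f_{s,j}(A)$ be the indicator that $s\in F(A)$ and $|F(A)|<2^{j+1}/z$. Put $\mu_{s,j}=\E f_{s,j}(A)$. Considering the $j$ with $2^j\le|F(C)|<2^{j+1}$ shows that the random variable on the left is at most
\[
\sum_{s,j}2^{-j}\prod_{i\in I}f_{s,j}(A_i).
\]
By Finner's inequality applied to the pieces, its expectation is at most $\sum_{s,j}2^{-j}\mu_{s,j}^{1+1/a}$.

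For fixed $A$, the numbers $2^{-j}|F(A)|$ that are less than $2/z$ form a geometric sequence with sum at most $4/z$. This gives the first of the two bounds
\[
\sum_{s,j}2^{-j}\mu_{s,j}\le\frac4z,\qquad
\sum_{s,j}2^{-j}\mu_{s,j}^2\le\frac8z\,\E\,\jacc(F(A),F(A')).
\]
For the second, write $\mu_{s,j}^2=\E[f_{s,j}(A)f_{s,j}(A')]$. By~\eqref{eq:dice},
\[
|F(A)\cap F(A')|\le\jacc(F(A),F(A'))\,\big(|F(A)|+|F(A')|\big),
\]
and we sum the same geometric sequence for each of $A$ and $A'$. Finally, H\"older's inequality gives
\[
\sum_{s,j}2^{-j}\mu_{s,j}^{1+1/a}\le\Big(\sum_{s,j}2^{-j}\mu_{s,j}\Big)^{1-1/a}\Big(\sum_{s,j}2^{-j}\mu_{s,j}^2\Big)^{1/a},
\]
and the lemma follows.
\end{proof}

Now let $R$ be $(\eps,\delta)$-accurate on range $\Delta$. Assume $x>\eps$, and put $z=x-\eps$. A \emph{level} consists of a length $n$ divisible by $r$, a unit weight $\omega$ with $1\le x\omega n$ and $\omega n\le\Delta$, and a finite set $Q\subset U$ with $|Q|\ge n^2/\delta$. A \emph{random tuple} of this level has $n$ independent uniform entries from $Q$, and is independent of the seed.

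We regard a tuple as the weighted set that gives each element $\omega$ times its multiplicity. Then $A_i\le C$ pointwise, so $\jacc(A_i,C)=x$ exactly. For a given seed, call $C$ \emph{$\rho$-good} if
\[
\min_i|R(A_i)|\ge z\,|R(C)|\qquad\text{and}\qquad\frac1r\sum_{i=1}^r|R(A_i)|\le\rho\,|R(C)|.
\]

\begin{lemma}\label{lem:chain}
Fix $\eps,a,r$ as above, $\rho\in(0,1)$ and $\eta>0$, and let $\kappa=\ln\rho/\ln x$. There are $\beta>0$ and $T_0$ with the following property. Suppose that $T\ge T_0$, that $R$ is $(\eps,\delta)$-accurate on range $\Delta$, and that at every level a random tuple is $\rho$-good with probability at least $1-\beta$ over the tuple and the seed. Then $R$ has size at least $e^{(\kappa-\eta)T}$.
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,1)$ with $(1-\gamma)^2\kappa\ge\kappa-\eta/2$. Choose positive integers $p,q$ such that $y=x^{p/q}$ satisfies $\eps<y<\eps^{1-\gamma}$. Let $m$ be the largest multiple of $p$ with $m\ln\frac1x\le(1-\gamma)^2T$.

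Take $\omega=a^{-m}$ and $|Q|\ge r^{2m}/\delta$. Let $C_0$ be a random tuple of length $r^m$. For $0\le j<m$, let $C_{j+1}$ be a uniformly random arc of $C_j$, with all choices independent of the seed. Then $C_j$ has $a^jr^{m-j}$ independent uniform entries and total weight $x^{j-m}\in[1,\Delta]$. In particular, the hypothesis applies to $C_j$ for every $j<m$. Call $j$ good if $C_j$ is $\rho$-good, and put
\[
\rho_j=\frac{|R(C_{j+1})|}{|R(C_j)|},\qquad M=\prod_{j\text{ good}}\frac{\rho_j}{\rho}.
\]
We consider three events.

\emph{Good steps shrink the output.} Given the seed and $C_0,\dots,C_j$, it is determined whether $j$ is good. If it is, then $\rho_j$ has conditional expectation at most $\rho$. Hence $\E M\le1$, and $M\le4/\gamma$ except with probability $\gamma/4$.

\emph{Few steps are bad.} The number $N$ of indices that are not good has expectation at most $\beta m$. So $N\le4\beta m/\gamma$ except with probability $\gamma/4$.

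\emph{No run of steps enlarges the output much.} Divide the $m$ steps into consecutive runs of $p$ steps. Consider the run from $C_j$ to $C_{j+p}$. On the line segment joining these two weighted sets, take the points of total weight $y^i|C_j|_1$ for $i=0,\dots,q$. They decrease pointwise, so consecutive ones have similarity exactly $y$. Over all runs, the number of these consecutive pairs is
\[
\frac{qm}{p}=\frac{m\ln(1/x)}{\ln(1/y)}\le\frac{(1-\gamma)^2T}{(1-\gamma)\ln(1/\eps)}\le\frac{1-\gamma}{\delta}.
\]
With probability at least $\gamma$, the reduction has error at most $\eps$ on all of them. The two outputs of each pair then have similarity at least $y-\eps>0$, so their sizes are within a factor $1/(y-\eps)$. Thus the product of the $\rho_j$ over any run is at most $(y-\eps)^{-q}$.

All three events occur with probability at least $\gamma/2$. Suppose they do. Each good step has $\rho_j\ge z$. Therefore, within any run, the product of $\rho_j$ over the bad steps is at most
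\[
D=(y-\eps)^{-q}z^{-p}\ge1.
\]
At most $N$ runs contain a bad step. Since $R(C_m)$ is nonempty,
\[
\frac1{|R(C_0)|}\le\prod_{j<m}\rho_j\le M\rho^{m-N}D^N\le\frac4\gamma\,\rho^m\,(D/\rho)^{4\beta m/\gamma}.
\]
As $C_0$ is independent of the seed, the size of $R$ is at least
\[
\E|R(C_0)|\ge\frac{\gamma^2}{8}\,\rho^{-m}\,(\rho/D)^{4\beta m/\gamma}.
\]
Here $\rho^{-m}\ge\rho^pe^{(\kappa-\eta/2)T}$ and $m\le T/\ln\frac1x$. The constants $\gamma,p,D$ do not depend on $\beta$ or $T$. Taking $\beta$ small and then $T_0$ large completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}

We begin with the accuracy of PowerSample within a block.

\begin{lemma}\label{lem:block}
Fix the shift $\sigma$, and let $w_1,w_2$ lie in the same block. For $0<\tau\le\frac12$, the error of PowerSample on this pair exceeds $b(\theta)+\tau$ with probability at most $2e^{-k\tau^2}$. The same holds for the one-block version if both total weights are at least $1$, or if $\theta=0$.
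\end{lemma}

\begin{proof}
Let $w_2$ be the heavier input. In this proof put $x=|w_1|_1/|w_2|_1$ and $c=|\min(w_1,w_2)|_1/|w_2|_1\le x$. The input similarity is $J=c/(1+x-c)$.

Let $S_1,S_2$ be the sets formed in Step 3, and let $\nu=\E|S_2|\ge k$. Then $\E|S_1|=\nu x^\theta$. Since $\theta\le1$, the heavier input has the smaller cutoff, so $\E|S_1\cap S_2|=\nu c$. The sizes of the intersection and the symmetric difference are independent Poisson variables. Hence $V=|S_1\cup S_2|$ is Poisson with mean $\nu(1+x^\theta-c)\ge k$. Given $V$, the size of the intersection is binomial with success probability
\[
J'=\frac{c}{1+x^\theta-c}.
\]
The difference
\[
J-J'=\frac{c\,(x^\theta-x)}{(1+x-c)(1+x^\theta-c)}
\]
is nonnegative and nondecreasing in $c$. Setting $c=x$ shows that it is at most $b(\theta)$.

If $V\ge1$, Steps 4 and 5 do not change the similarity. By Hoeffding's inequality, the output similarity then differs from $J'$ by more than $\tau$ with conditional probability at most $2e^{-2\tau^2V}$. This bound is trivially valid for $V=0$ too. Its expectation is at most $2\exp(-k(1-e^{-2\tau^2}))\le2e^{-k\tau^2}$.
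\end{proof}

PowerSample is separating, and its expected output size is at most $1+ke^{\theta v}$. Part (1) follows from the one-block version with $\theta=0$, $\tau=\eps-\eps_0$ and $k=\tau^{-2}\ln\frac2\delta$.

For part (2), take $\theta=\min\{1,\theta(\eps)+\eta/2\}$, $\tau=\eps-b(\theta)>0$ and $k=\tau^{-2}\ln(2/\delta^2)$. A pair within one block then fails with probability at most $\delta^2$. If $T=\ln\Delta$, use the one-block version, for which $v\le T$. Otherwise use
\[
L=\frac{\ln(1/\eps)}{\delta-\delta^2}\le T+2\ln\frac1\eps.
\]
Inputs in different blocks get output similarity $0$. If the ratio of their total weights is below $\eps$, that answer is accurate. If the ratio is at least $\eps$, they fall in different blocks with probability at most $\ln(1/\eps)/L=\delta-\delta^2$. So the reduction is $(\eps,\delta)$-accurate. In both cases its size is $O_{\eps,\eta}(e^{\theta T}\ln\frac1\delta)$, which proves part (2).

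We turn to part (3). We may assume $\eta<\theta(\eps)$, since outputs are nonempty. Let $\theta=\theta(\eps)-\eta/2$. As $b(\theta)>\eps$, there is a rational $x=a/r\in(0,1)$ with $x-x/(1+x^\theta-x)>\eps$. Then $z=x-\eps$ is positive, and rearranging gives
\begin{equation}\label{eq:slack}
\rho:=x^\theta>x+\frac{\eps}{z}.
\end{equation}

Let $R$ be $(\eps,\delta)$-accurate, and suppose that disjoint inputs have expected output similarity at most $\xi$. For a separating reduction, $\xi=0$. Take a random tuple $C$ at any level, and write
\[
Z=R(C),\qquad X_i=R(A_i),\qquad Y=\frac1{|Z|}\sum_{|I|=a+1}\Big|\bigcap_{i\in I}X_i\Big|.
\]
Let $\mathcal{S}$ be the event that $\jacc(X_i,Z)\ge z$ for all $i$. It has probability at least $1-r\delta$, and it implies $z|Z|\le|X_i|\le|Z|/z$ for all $i$.

An element of $Z$ that lies in $t$ of the sets $X_i$ contributes $t\le a+\binom{t}{a+1}$ to $\sum_i|X_i\cap Z|$. Together with~\eqref{eq:dice}, this shows that on $\mathcal{S}$,
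\[
\frac{z}{1+z}\sum_{i=1}^r\big(|X_i|+|Z|\big)\le\sum_{i=1}^r|X_i\cap Z|\le(a+Y)\,|Z|.
\]
Since $x(1+z)/z-1=x+\eps/z$, we obtain
\begin{equation}\label{eq:shrink}
\frac1r\sum_{i=1}^r\frac{|X_i|}{|Z|}\le x+\frac{\eps}{z}+\frac{1+z}{rz}\,Y\qquad\text{on }\mathcal{S}.
\end{equation}

Two independent copies $A,A'$ of an arc share an element with probability at most $n^2/|Q|\le\delta$. Thus $\E\,\jacc(R(A),R(A'))\le\delta+\xi$. Apply Lemma~\ref{lem:arcs} for each fixed seed, and average over seeds using the concavity of $t\mapsto t^{1/a}$. This gives
\[
\E[\one_{\mathcal{S}}Y]\le\binom{r}{a+1}\frac8z\,(\delta+\xi)^{1/a}.
\]
By~\eqref{eq:slack}, \eqref{eq:shrink} and Markov's inequality, $C$ fails to be $\rho$-good with probability $O_{\eps,\eta}((\delta+\xi)^{1/a})$, uniformly over levels. Since $\delta\le\ln(1/\eps)/T$, this is smaller than any given $\beta$ once $T$ is large and $\xi$ is small. Lemma~\ref{lem:chain}, with $\kappa=\theta$ and with $\eta/2$ in place of $\eta$, now gives size at least $e^{(\theta(\eps)-\eta)T}$. This completes the proof of Theorem~\ref{thm:sep}. \qed

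\subsection{Proof of Theorem~\ref{thm:gen}}

For part (1), we first compute the probability $p$ that two inputs agree in a given coordinate of CoarseRanks. The formula appears as a close approximation in~\cite[Eq.~(14)]{SetSketch}. With the random shift it is exact, and we include the derivation.

Let $H,H'$ be the smallest ranks for the two inputs. Averaging over the shift gives
\[
p=\frac1{\ln B}\int_0^\infty\Pr\big[H,H'\in[t,Bt)\big]\,\frac{dt}{t}.
\]
This integral is unchanged when both inputs are rescaled, so assume $|\max(w_1,w_2)|_1=1$. Let $J$ be their similarity and let $\alpha_i=|w_i|_1-J\ge0$, so that $\alpha_1+\alpha_2=1-J$. Then
\[
\Pr[H\ge s,\ H'\ge t]=\exp\big(-\alpha_1s-\alpha_2t-J\max(s,t)\big).
\]
Put $c=B-1$. By inclusion--exclusion, the probability in the integrand equals
\[
e^{-t}-e^{-(B-c\alpha_1)t}-e^{-(B-c\alpha_2)t}+e^{-Bt}.
\]
Frullani's identity $\int_0^\infty(e^{-ut}-e^{-vt})\,dt/t=\ln(v/u)$ now gives
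\[
p=\log_B\frac{(B-c\alpha_1)(B-c\alpha_2)}{B}=\log_B\Big(1+cJ+\frac{c^2}{B}\,\alpha_1\alpha_2\Big).
\]
With $d=c^2/(4B)$, the bounds $0\le4\alpha_1\alpha_2\le1-J$ yield
\begin{equation}\label{eq:p}
\log_B(1+cJ)\le p\le\log_B\big(1+d+(c-d)J\big).
\end{equation}

Let $B=1.96$, $\eps'=0.0905$ and $g(s)=2s/(1+s)$. We claim that $g(J-\eps')\le p\le g(J+\eps')$. By~\eqref{eq:p}, it suffices to check that two functions are positive on $[0,1]$.
\begin{itemize}
\item Let $F_1(J)=\log_B(1+cJ)-g(J-\eps')$. Its derivative has the sign of
\[
(1+J-\eps')^2-2\ln B\,(J+1/c).
\]
This convex quadratic is negative at $0$, and its positive root is $J^*=0.5576\ldots$ So the minimum of $F_1$ is $F_1(J^*)=0.6371\ldots-0.6367\ldots>0$.
\item Let $F_2(J)=g(J+\eps')-\log_B(1+d+(c-d)J)$. Its derivative has the sign of
\[
2\ln B\,\Big(J+\frac{1+d}{c-d}\Big)-(1+J+\eps')^2.
\]
This concave quadratic is positive at $0$, so $F_2$ is minimized at an endpoint. We have $F_2(0)=0.1659\ldots-0.1651\ldots>0$ and $F_2(1)=g(1+\eps')-1>0$.
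\end{itemize}
Since $g^{-1}(p)=p/(2-p)$, the claim says that $|p/(2-p)-J|\le\eps'$.

If the two outputs agree in a fraction $\hat p$ of the $k$ coordinates, their similarity is $\hat p/(2-\hat p)$. This is a $2$-Lipschitz function of $\hat p\in[0,1]$. By Hoeffding's inequality, $k=O(\ln\frac1\delta)$ ensures that $|\hat p-p|\le0.00025$ with probability $1-\delta$. This proves part (1).

The lower bounds rest on a quantitative form of the triangle inequality.

\begin{lemma}\label{lem:triangle}
Let $\eps<\eps_1$. If $\jacc(X,Y)\le\eps$, and $\jacc(X,Z)$ and $\jacc(Y,Z)$ are both at least $\frac12-\eps$, then $|Z|\ge G(\eps)\cdot\frac12(|X|+|Y|)$.
\end{lemma}

\begin{proof}
Put $s=|X|+|Y|$. By~\eqref{eq:dice},
\[
|Z|\ge|X\cap Z|+|Y\cap Z|-|X\cap Y|\ge\frac{1-2\eps}{3-2\eps}\,(s+2|Z|)-\frac{\eps}{1+\eps}\,s.
\]
Multiplying by $3-2\eps$ and collecting terms gives $(1+2\eps)|Z|\ge\frac{1-4\eps}{1+\eps}\,s$.
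\end{proof}

For part (2), let $C_0$ be an ordered unweighted set of $2^m$ elements. Let $C_{j+1}$ be the first or second half of $C_j$, chosen at random. Call $j<m$ accurate if $R$ has error at most $\eps$ on the three pairs formed by $C_j$ and its halves. The event $\mathcal{A}$ that every $j$ is accurate has probability at least $1-3m\delta\ge\frac12$.

Condition on the seed and on $C_0,\dots,C_j$. If $j$ is accurate, Lemma~\ref{lem:triangle} bounds the conditional expectation of $|R(C_{j+1})|/|R(C_j)|$ by $1/G$. Multiplying these ratios and using $|R(C_m)|\ge1$, we get $\E[\one_{\mathcal{A}}/|R(C_0)|]\le G^{-m}$. By the Cauchy--Schwarz inequality,
\[
\tfrac14\le\Pr[\mathcal{A}]^2\le\E|R(C_0)|\cdot G^{-m},
\]
which is part (2).

For part (3), take $a=1$ and $r=2$, so that the arcs of a tuple are its two halves. At any level, the halves of a random tuple are disjoint except with probability $\delta$, and the three pairs are accurate except with probability $3\delta$. When both hold, the tuple is $(1/G)$-good: the first condition follows from accuracy, and the second from Lemma~\ref{lem:triangle}. Since $4\delta\to0$ as $T\to\infty$, Lemma~\ref{lem:chain} applies with $\kappa=\log_2G$. This completes the proof of Theorem~\ref{thm:gen}. \qed

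\begin{proof}[Proof of Corollary~\ref{cor:jl}]
For the upper bound, apply part (1) with $\delta=1/N^2$ and take a union bound over pairs. Every output of CoarseRanks has exactly $k$ elements. For the lower bound, use the $N=2^{m+1}-1$ dyadic intervals of $\{1,\dots,2^m\}$. Start at the whole interval, and repeatedly move to the half with the smaller output. By Lemma~\ref{lem:triangle}, the output size drops by a factor of at least $G$ at each step. So the first output has size at least $G^m\ge(N/2)^{\log_2G}$.
\end{proof}

\section{Numerical Values}

The table evaluates the two exponents to two decimal places. For separating reductions the optimal exponent is $\theta(\eps)$. For arbitrary reductions with $\eps<\eps_1$, it lies between the two rows.

\begin{center}
\begin{tabular}{c|ccccc}
$\eps$ & 0.01 & 0.05 & 0.08 & 0.10 & 0.15\\ \hline
$\theta(\eps)$ & 0.95 & 0.72 & 0.55 & 0.44 & 0.14\\
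$\log_2G(\eps)$ & 0.90 & 0.47 & 0.12 & -- & --
\end{tabular}
\end{center}

The obstruction is already severe at ordinary accuracy requirements. By part (2) of Theorem~\ref{thm:gen}, a reduction that handles all weighted sets with error $0.05$ and failure probability $10^{-3}$ has expected output size above $10^{22}$ on some input.

\section{Conclusions}

An accurate and reliable reduction from weighted to unweighted Jaccard similarity cannot represent every input by one small set. In this sense the second scale in~\cite{HMT} cannot be removed. For separating reductions we found the exact error at which small sets stop being sufficient, and the exact exponent of the size needed below it. For arbitrary reductions the proofs place the threshold between $0.0894$ and $0.0905$. Its exact value remains open, as does the exact exponent below it. Our asymptotic bounds fix $\eps$ and let $\delta\to0$, and we have not determined the optimal size when $\delta$ is fixed and $\eps\to0$.

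\end{document}
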